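# The Price of Invariance in Spectral Embedding of Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Building a known symmetry group $G$ into the affinity kernel improves the convergence rate of graph Laplacians on noiseless data. We prove that high-dimensional noise reverses this advantage. Suppose that $n\le D/\mathrm{polylog}\,D$ points of a fixed $G$-invariant manifold $\mathcal M$ are observed in $\mathbb R^D$, with Gaussian noise of variance $\sigma^2$ that dominates every pairwise comparison. Let $k$ be the least degree at which invariant polynomials separate the orbits in $\mathcal M$. We show that, up to logarithmic factors, $(\sigma^4D)^k$ samples are necessary and sufficient to recover $\mathcal M/G$ from pairwise invariant affinities. The lower bound holds for every compact group and every algorithm, even one that is given the minimum, integral, Gram and bispectrum kernels at all bandwidths. The upper bound is attained by ordinary spectral embedding with the integral kernel. In contrast, about $\sigma^4D$ samples suffice if the relative alignments of the data are kept. The exponent $k$ can be arbitrarily large, even for free actions of $\mathrm{SO}(2)$ whose quotient is a circle.

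## 1. Introduction

Many datasets consist of objects recorded in arbitrary poses, such as rotated molecules or cryo-electron microscopy (cryo-EM) images. The structure of interest is then the quotient $\mathcal N=\mathcal M/G$ of the data manifold by the group of poses. Vigder, Hoyos, Thong, Andén, Kileel and Moscovich [1] proposed to recover it by spectral embedding with a $G$-invariant kernel. They considered kernels obtained by minimizing over $G$, by integrating over $G$, and by comparing invariant features. For noiseless data they proved that all three lower the dimension in the pointwise convergence rate by $\dim G$.

The motivating applications, however, are very noisy. The experiments of [1] include noise, but its theorems do not. There is reason to expect a cost, because an invariant kernel discards the relative alignment of the two points it compares. In cryo-EM, using these alignments has long been observed to improve on invariant distances alone [6, 7].

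This paper asks *how much of the quotient can be recovered from the invariant affinities of noisy data, by any algorithm?* The answer depends on the degrees of the invariant polynomials that separate orbits, and not on the dimension of the quotient.

### 1.1 Our Contributions

Our observations are $m\times v$ matrices with $v$ fixed, so that $D=mv$. The parameter $\theta=\sigma^4m$ is the noise-to-signal ratio of one pairwise comparison. We are interested in large $\theta$, where no individual affinity is reliable. Let $k_*$ be the least degree at which invariants separate the orbits of the data. For $n\le m/\mathrm{polylog}\,m$ we prove the following, up to logarithmic factors.

1. If $n\ll\theta^k$, the invariant affinities reveal nothing about a data point beyond its invariants of degree less than $k$. This is our main result (Theorem 3.3).
2. If $n\gg\theta^k$, spectral embedding with the integral kernel recovers all invariants of degree at most $k$ (Theorem 3.5).
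3. If $n\gg\theta$, the cross-correlations with their alignments determine the whole quotient, including its distances (Proposition 3.6).

Passing to invariant affinities therefore raises the sample complexity from
$$n\approx\theta\qquad\text{to}\qquad n\approx\theta^{k_*},$$
and the integral kernel of [1] is optimal among pairwise invariant kernels. For a molecular torsion under $\mathrm{SO}(3)$ one has $k_*=3$, and for $\theta^2\ll n\ll\theta^3$ the affinities show an interval where the true quotient is a circle (Example 3.8).

Section 3.5 treats $n>m$. For finite groups we show that the exact sample complexity is $\min(\theta^{k_*},m)$ up to logarithms, so the restriction on $n$ cannot be dropped. We also show that a weaker, spectral obstruction persists for $n>m$.

### 1.2 Related Work

**Symmetry-aware spectral methods under noise.** Graph Laplacians that average over a group were developed in [2, 3]. The closest earlier analysis of noise is due to El Karoui and Wu [4]. They show that invariant distances survive noise up to an additive shift, under a condition that requires $\theta\to0$ in our model. Ding and Wu [5] study a range of noise levels without a group. We know of no earlier threshold for invariant kernels when $\theta\to\infty$, and of no earlier lower bound on the cost of discarding alignments in this setting.

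**Orbit recovery.** In fixed dimension and as $\sigma\to\infty$, estimating an orbit from randomly transformed copies takes about $\sigma^{2k}$ samples, where $k$ is a separating degree [8, 9]. See [10] for a high-dimensional version. We borrow the idea of matching moments from these works. Their bounds apply to the raw data. In our regime $\sigma\to0$, the raw data are much more informative, and the exponent $k$ is caused by the kernel.

**Nonlinear random matrices.** An exponent of the same form governs entrywise functions of spiked Wigner matrices, both spectrally [11] and information-theoretically [12]. Those models have conditionally independent entries. Here the noise in the cross-correlations is a Wishart matrix, which resembles a matrix with independent entries only when $n^3\ll m$ [13]. The main difficulty is to handle this dependence for $n$ almost as large as $m$. We combine the Gaussian splitting of [16] with a leave-one-out argument, in the spirit of [17], applied to a Langevin equation with a complex parameter. Our upper bound uses the known ordering of kernel eigenvectors by polynomial degree [14, 15].

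## 2. Background on Spectral Embedding and the Noise Model

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, extended bilinearly to complex matrices. The Frobenius, operator and nuclear norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$. Appendix D lists the main notation.

Let $G$ be a closed subgroup of $\mathrm O(v)$ with Haar probability measure $\eta$. It acts on matrices with $v$ columns by $\alpha\cdot Y=Y\alpha^\top$. A list of $m$ points in $\mathbb R^3$ has this form with $v=3$. So does an image with a fixed angular bandlimit and $m$ radial coefficients per frequency.

Let $\mu$ be a $G$-invariant probability measure on the unit ball of $\mathbb R^{r\times v}$, not carried by a single orbit. Let $\mathcal M$ be its support and $\mathcal N=\mathcal M/G$. We need neither smoothness of $\mathcal M$ nor freeness of the action. The observations are
$$Y_i=Ux_i+\sigma Z_i\in\mathbb R^{m\times v},\qquad i=1,\dots,n. \tag{2.1}$$
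Here $U\in\mathbb R^{m\times r}$ is unknown and has orthonormal columns, the $Z_i$ are independent standard Gaussian matrices, and $0<\sigma\le1$. The $x_i$ are drawn independently from $\mu$ unless stated otherwise. We keep $G,v,r,\mu$ fixed, take $n\ge2$ and $m\ge\max(r,3)$, and put
$$\theta=\sigma^4m,\qquad L=\log m .$$
For $i\ne j$, each entry of $Y_i^\top Y_j-x_i^\top x_j$ has mean zero and variance $\theta+O(\sigma^2)$.

Given a kernel $K$, let $W_{ij}=K(Y_i,Y_j)$ for $i\ne j$. As recommended in [4], we set $W_{ii}=0$. Spectral embedding uses as coordinates the eigenvectors $u_0,u_1,\dots$ of
$$\mathcal L_{RW}=I-\operatorname{diag}(W\mathbf 1)^{-1}W,$$
in order of increasing eigenvalue. The minimum, integral and invariant features kernels of [1] are
$$K_{\min}=\max_{\alpha\in G}e^{-|Y-\alpha\cdot Y'|^2/\varepsilon},\qquad K_{\rm int}=\int_Ge^{-|Y-\alpha\cdot Y'|^2/\varepsilon}d\eta(\alpha),\qquad K_{\rm IF}=e^{-|\phi(Y)-\phi(Y')|^2/\varepsilon},$$
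where $\varepsilon>0$ is a bandwidth and $\phi$ is a $G$-invariant map.

The *moment features* are
$$\phi_j(x)=\int_G(\alpha\cdot x)^{\otimes j}\,d\eta(\alpha).$$
If a homogeneous polynomial $\langle T,x^{\otimes j}\rangle$ is invariant, then it equals $\langle T,\phi_j(x)\rangle$. Hence $\phi_{<k}=(\phi_0,\dots,\phi_{k-1})$ determines all invariant polynomials of degree less than $k$. We define $\phi_{\le k}$ likewise.

**Definition 2.1.** The **separating degree** $k_*$ is the least $k$ such that the orbit of $x$ is $\mu$-almost surely a measurable function of $\phi_{\le k}(x)$.

It is finite because the invariant ring of a compact group is finitely generated and separates orbits.

## 3. Method and Main Results

We first describe the information available to invariant kernels (Section 3.1). We then state the lower bound (Section 3.2) and the matching upper bounds (Section 3.3), give examples (Section 3.4), and discuss larger samples (Section 3.5).

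### 3.1 Pairwise Invariant Kernels

For $C\in\mathbb R^{v\times v}$, let $[C]=\{\alpha C\beta^\top:\alpha,\beta\in G\}$.

**Definition 3.1.** The **invariant record** of the data is
$$\mathcal I=\Big((Y_i^\top Y_i)_{i},\ \big([Y_i^\top Y_j]\big)_{i\ne j}\Big).$$
A $G$-invariant kernel is **pairwise invariant** if $K(Y,Y')$ is a function of $Y^\top Y$, $Y'^\top Y'$ and $[Y^\top Y']$.

Thus $\mathcal I$ determines the weight matrices of all pairwise invariant kernels at once.

**Proposition 3.2.** At every bandwidth, $K_{\min}$ and $K_{\rm int}$ are pairwise invariant. So is $K_{\rm IF}$ when $\phi$ is the Gram matrix $YY^\top$, the rotational bispectrum, or a weighted list of moment features.

*Proof.* Let $C=Y^\top Y'$. Then $|Y-\alpha\cdot Y'|^2=|Y|^2+|Y'|^2-2\langle C,\alpha\rangle$. Changing $C$ within $[C]$ translates $\alpha$ on the left and right, which affects neither the maximum nor the integral.

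For $K_{\rm IF}$ it suffices that the inner product of $\phi(Y)$ and $\phi(Y')$ be a function of $[C]$. It equals $|C|^2$ for the Gram matrix and $\int\langle C,\alpha\rangle^jd\eta$ for $\phi_j$. For the bispectrum it equals $\sum_{a,b}c_ac_b\overline{c_{a+b}}$, where $c_a$ is the inner product of the coefficients of $Y$ and $Y'$ at frequency $a$. Each $c_a$ is linear in $C$, and the sum is unchanged by rotating either image. ∎

The definition excludes kernels that fix one pose for each observation and then compare the re-posed data directly. Such kernels retain the relative alignments.

### 3.2 The Limit of Invariant Affinities

**Theorem 3.3 (Main theoretical result).** Let $k\ge1$, and let $x,x',x_2,\dots,x_n$ be fixed points of the unit ball of $\mathbb R^{r\times v}$ with $\phi_{<k}(x)=\phi_{<k}(x')$. Let $\mathsf P$ and $\mathsf P'$ be the laws of $(\mathcal I,Y_2,\dots,Y_n)$ in model (2.1) when $x_1=x$ and $x_1=x'$, respectively. Then
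$$\mathrm{TV}(\mathsf P,\mathsf P')\le\delta_k:=C\,L^{3k+3}\left(\sqrt{\frac n{\theta^k}}+\sqrt{\frac nm}+\frac1{\sqrt\theta}\right), \tag{3.1}$$
where $C$ depends only on $v$, $r$ and $k$.

Theorem 3.3 is proved in Section 4. It limits estimation even by an algorithm that knows everything about the other points.

**Corollary 3.4.** Let $\psi:\mathcal M\to[-1,1]$ be measurable. Every estimator $\hat\psi$ computed from $\mathcal I$, $U$ and $(x_j,Y_j)_{j\ge2}$ satisfies
$$\mathbb E\big(\hat\psi-\psi(x_1)\big)^2\ge\mathbb E\operatorname{Var}\big(\psi(x_1)\mid\phi_{<k}(x_1)\big)-4\delta_k .$$
If $k\le k_*$, the first term on the right is a positive constant for some invariant polynomial $\psi$.

*Proof.* We may assume $|\hat\psi|\le1$. Let $x_1'$ be a conditionally independent copy of $x_1$ given $\phi_{<k}(x_1)$. By Theorem 3.3, generating the data from $x_1'$ instead of $x_1$ changes the expected loss by at most $4\delta_k$. After this change, $\hat\psi$ is conditionally independent of $x_1$ given $\phi_{<k}(x_1)$, which gives the inequality. If the conditional variance vanished for every invariant polynomial, then $\phi_{<k}$ would determine the orbit almost surely, and so $k>k_*$. ∎

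### 3.3 Matching Upper Bounds

Let $\mathcal P_\ell$ be the space of invariant polynomials of degree at most $\ell$, restricted to $\mathcal M$. Put
$$d_\ell=\dim\mathcal P_\ell,\qquad\mathcal V_\ell=\{(f(x_1),\dots,f(x_n)):f\in\mathcal P_\ell\}\subseteq\mathbb R^n .$$

**Theorem 3.5.** Fix $\ell\ge1$ and let $m\to\infty$ with $\theta\ge1$, $n\le m$ and $n/(\theta^\ell L^{4\ell})\to\infty$. Build $\mathcal L_{RW}$ from $K_{\rm int}$ with bandwidth $\varepsilon=2\sqrt\theta\,L^2$. Then the largest principal angle between $\operatorname{span}(u_0,\dots,u_{d_\ell-1})$ and $\mathcal V_\ell$ tends to zero in probability.

Theorem 3.5 is proved in Section 5. It says that, after an affine change of coordinates, the embedded points converge in mean square to the noiseless features $\phi_{\le\ell}(x_i)$. For $\ell=k_*$ these features identify the orbits.

For comparison we record what principal component analysis achieves when alignments are kept. Let $\mathbf Y=[Y_1\cdots Y_n]$. Keep the top $r$ eigenvalues of $\mathbf Y^\top\mathbf Y-\sigma^2mI$, replacing negative ones by zero. Write the resulting matrix as $\hat{\mathbf x}^\top\hat{\mathbf x}$, with $\hat{\mathbf x}=[\hat x_1\cdots\hat x_n]\in\mathbb R^{r\times nv}$.

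**Proposition 3.6.** For all $n$ and $m$, with $C=C(v,r)$,
$$\mathbb E\min_{O\in\mathrm O(r)}\frac1n\sum_i|\hat x_i-Ox_i|^2\le C\big(\sigma+\sqrt{\theta/n}\big).$$

The argument is standard and is given in Appendix C. Since $O$ commutes with the action of $G$, the $\hat x_i$ recover the distances $\min_\alpha|x_i-\alpha\cdot x_j|$ in mean square. Combining the three results gives the following.

**Corollary 3.7.** Let $\theta=m^a$ and $n=\lfloor m^b\rfloor$ with $0<a<b<1$, and suppose $\ell a<b<(\ell+1)a$. As $m\to\infty$:

1. Spectral embedding with the integral kernel recovers the features $\phi_{\le\ell}(x_i)$.
2. No algorithm based on $\mathcal I$ predicts a fixed bounded function of $x_1$ asymptotically better than is possible from $\phi_{\le\ell}(x_1)$.
3. The cross-correlations $Y_i^\top Y_j$ recover the quotient with its distances.

In particular, $\mathcal N$ can be recovered from $\mathcal I$ if $b>k_*a$, and cannot if $b<k_*a$.

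### 3.4 Two Examples

Both examples are stated in the scaling of Corollary 3.7.

**Example 3.8 (A torsion angle, $G=\mathrm{SO}(3)$).** This is a minimal version of the molecular experiment in [1]. Let the rows of $\sqrt3\,x$ be the bond vectors $(1,0,0)$, $(0,0,1)$ and $(\cos\vartheta,\sin\vartheta,0)$. Take $\vartheta$ uniform and apply a uniform rotation. Then $\dim\mathcal M=4$ and $\mathcal N$ is a circle.

There are no linear invariants, the quadratic invariants give $\cos\vartheta$, and the determinant gives $\sin\vartheta$. Hence $k_*=3$, and the following can be recovered.

| Sample size | From invariant affinities | With alignments |
|---|---|---|
| $\theta\ll n\ll\theta^2$ | nothing | the circle |
| $\theta^2\ll n\ll\theta^3$ | only the interval of values of $\cos\vartheta$ | the circle |
| $\theta^3\ll n$ | the circle | the circle |

**Example 3.9 (Two angular frequencies, $G=\mathrm{SO}(2)$).** Let $p<q$ be coprime positive integers, and let $G$ act on $\mathbb C^2=\mathbb R^{1\times4}$ with frequencies $p$ and $q$. Let $\mu$ be uniform on the torus $|z_1|=|z_2|=2^{-1/2}$. The action is free and $\mathcal N$ is a circle. The invariant monomials of lowest degree that are not constant on $\mathcal M$ are $z_1^q\bar z_2^{\,p}$ and its conjugate, so $k_*=p+q$.

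Invariant affinities thus reveal nothing until $n\approx\theta^{p+q}$. By Theorem 3.5 with the trivial group, the ordinary Euclidean kernel recovers the entire torus at $n\approx\theta$.

### 3.5 Samples Larger Than the Dimension

The next two results are proved in Appendix C. The first shows that the term $\sqrt{n/m}$ cannot be removed from (3.1).

**Proposition 3.10.** Let $G$ be finite and $nv>m$. Almost surely, every dataset $(Y_i')$ with the same invariant record as $(Y_i)$ has the form $Y_i'=O(\alpha_i\cdot Y_i)$, with $O\in\mathrm O(m)$ and $\alpha_i\in G$.

One can find such a dataset by exhaustive search and then apply Proposition 3.6. So for finite $G$ and $\theta=m^a$ with $0<a<1$, the sample complexity of recovering $\mathcal N$ from $\mathcal I$ is $\min(\theta^{k_*},m)$ up to logarithms.

This search uses exponential time and exact arithmetic. For random-walk matrices, the scale $\theta^k$ remains an obstruction when $n>m$.

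**Proposition 3.11.** Let $n$ be bounded by a fixed power of $m$, let $\theta\ge L^6$, and let $m$ be large. Let $P$ be a stochastic matrix with zero diagonal whose $i$th row is a function of $Y_i$ and $(|Y_j|,Y_i^\top Y_j)_{j\ne i}$. Let $\psi:\mathcal M\to[-1,1]$ be invariant with $\mathbb E[\psi(x)\mid\phi_{<k}(x),|x|]=0$, and put $\boldsymbol\psi=(\psi(x_i))_i$. Then, with $C=C(v,r,k)$,
$$\mathbb E|P\boldsymbol\psi|^2\le\mathbb E|P|^2+1+CL^{4k}\,n/\theta^k .$$

This applies to $I-\mathcal L_{RW}$ for $K_{\min}$ and $K_{\rm int}$ at every bandwidth. A vector of independent random signs in place of $\boldsymbol\psi$ would give exactly $\mathbb E|P|^2$, which is at least $1$. Hence for $n\le\theta^kL^{-4k}$, the matrix $P$ responds to $\boldsymbol\psi$ no more strongly than to noise, up to a constant.

## 4. Proof of Theorem 3.3

We first study one point measured against known landmarks (Section 4.1), and then reduce the theorem to that problem (Section 4.2). Constants depend only on $v,r,k$. Since (3.1) is trivial otherwise, we assume that $m$ is large and that
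$$n\le mL^{-12},\qquad\theta^{-1/2}\le L^{-6}. \tag{4.1}$$
An event has *overwhelming probability* if it fails with probability $O(m^{-a})$ for every fixed $a$, uniformly in the other parameters. Put
$$m'=m-r,\qquad\gamma=L^{-5},\qquad\rho=L^{-3}.$$

### 4.1 One Point Against Known Landmarks

Let $b,b_1,\dots,b_n\in\mathbb R^{m'\times v}$ be standard Gaussian and let $\alpha_1,\dots,\alpha_n$ be Haar distributed, all independent. Fix $A_j\in\mathbb R^{v\times r}$ with $\|A_j\|\le L$. For $w\in\mathbb R^{r\times v}$, let $\mathsf Q_w$ be the law of $(b_j,o_j)_{j\le n}$, where
$$o_j=\alpha_j\cdot\big(A_jw+b_j^\top b/\sqrt{m'}\big).$$

**Proposition 4.1.** Let $|w|,|w'|\le\rho/2$ and $\Delta(w,w')=|\phi_{<k}(w)-\phi_{<k}(w')|+|w|^k+|w'|^k$. Then
$$\mathrm{TV}(\mathsf Q_w,\mathsf Q_{w'})\le CL^{3k}\sqrt n\,\Delta(w,w')+Cm^{-1/2}.$$

The proof has three steps. We compute the conditional law of $o_j$ given the earlier measurements. We show that it is close to a bounded, invariant, holomorphic function of $w$. We then compare Taylor series.

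**Step 1.** Let $\mathbf b=[b_1\cdots b_n]$ and $\Sigma=\mathbf b^\top\mathbf b/m'$. By (4.1) and the standard bounds on singular values of Gaussian matrices [20], the event
$$\mathcal E=\{\|\Sigma-I\|\le\gamma\}$$
has overwhelming probability. On $\mathcal E$, the matrix $\Gamma=\Sigma-(1-\gamma)I$ satisfies $0\preceq\Gamma\preceq2\gamma I$.

Given $\mathbf b$, the columns of $\mathbf b^\top b/\sqrt{m'}$ are independent with law $N(0,\Sigma)$. On $\mathcal E$, this matrix therefore has the law of $\zeta$ plus independent white noise of variance $1-\gamma$, where $\zeta$ has independent $N(0,\Gamma)$ columns. Write $\zeta_j\in\mathbb R^{v\times v}$ for the $j$th block of $\zeta$, and let $g=N(0,(1-\gamma)I)$ on $\mathbb R^{v\times v}$. Given $\zeta$, the $o_j$ are independent with $g$-densities $p(\cdot\,;A_jw+\zeta_j)$, where
$$p(o;h)=\int_G\exp\left(\frac{2\langle o,\alpha\cdot h\rangle-\langle h,h\rangle}{2(1-\gamma)}\right)d\eta(\alpha). \tag{4.2}$$

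Let $\nu_{j,w}$ be the law of $\zeta$ reweighted by $\prod_{l<j}p(o_l;A_lw+\zeta_l)$ and normalized. Under $\mathsf Q_w$, the conditional $g$-density of $o_j$ given $\mathbf b$ and $(o_l)_{l<j}$ is
$$q_j(o;w)=\int p(o;A_jw+\zeta_j)\,d\nu_{j,w}(\zeta).$$
We have $p(o;\alpha\cdot h)=p(o;h)$, and $\alpha\cdot\zeta$ has the same Gaussian law as $\zeta$. Therefore
$$q_j(o;\alpha\cdot w)=q_j(o;w)\qquad\text{for all }\alpha\in G. \tag{4.3}$$

**Step 2.** Let $\mathbb B=\{w\in\mathbb C^{r\times v}:|w|<\rho\}$. The following lemma controls the dependence between the measurements. It is proved in Appendix A.

**Lemma 4.2 (Holomorphic sampling of the posterior).** Fix $j$ and a real $w_0\in\mathbb B$. With overwhelming $\mathsf Q_{w_0}$-probability, $\mathcal E$ holds and the data $(\mathbf b,(o_l)_{l<j})$ have the following property. There is a random holomorphic map $\chi:\mathbb B\to\mathbb C^{v\times v}$, real at real points and with $|\chi|\le1$, such that for each real $w\in\mathbb B$ it can be coupled with $\zeta\sim\nu_{j,w}$ to satisfy
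$$\mathbb E\min\big(1,\,|\chi(w)-A_jw-\zeta_j|\big)\le m^{-2}.$$

Fix such data and define
$$\tilde q(o;w)=\int_G\mathbb E\,p\big(o;\chi(\alpha\cdot w)\big)\,d\eta(\alpha).$$
This function is holomorphic and invariant in $w\in\mathbb B$. By (4.2), $|\tilde q|\le e^{1+2|o|}$ on $\mathbb B$, and $\tilde q\ge e^{-1-2|o|}$ at real points.

For real $h,h'$, comparing shifted Gaussians gives
$$\|p(\cdot\,;h)-p(\cdot\,;h')\|_{L^1(g)}\le2\min(1,|h-h'|).$$
Together with (4.3), the lemma yields
$$\|q_j(\cdot\,;w)-\tilde q(\cdot\,;w)\|_{L^1(g)}\le2m^{-2}\qquad\text{for all real }w\in\mathbb B. \tag{4.4}$$

**Step 3.** Expand $\tilde q(o;\cdot)$ into homogeneous polynomials. Each is invariant, and by Cauchy's estimate the one of degree $i$ is at most $e^{1+2|o|}(|w|/\rho)^i$ in modulus. For $i<k$ it therefore equals $\langle T_i,\phi_i(w)\rangle$ with $|T_i|\le Ce^{2|o|}\rho^{-i}$. The terms with $i\ge k$ are dominated by a geometric series. Hence
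$$|\tilde q(o;w)-\tilde q(o;w')|\le Ce^{2|o|}\rho^{-k}\Delta(w,w').$$

Let $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_{L^2}$ be the Hellinger distance. Its square is at most $\int(f-f')^2/f$ and at most $\|f-f'\|_{L^1}$. Using $\int e^{6|o|}dg\le C$ and (4.4), we obtain
$$d_H\big(q_j(\cdot\,;w),q_j(\cdot\,;w')\big)\le CL^{3k}\Delta(w,w')+3/m .$$
By Lemma 4.2 with $w_0=w$, this holds for all $j$ with overwhelming $\mathsf Q_w$-probability. Proposition 4.1 now follows from the next lemma, which is proved in Appendix B. ∎

**Lemma 4.3.** Let $\mathsf Q,\mathsf Q'$ be laws of $(\mathbf b,o_1,\dots,o_n)$ with the same marginal for $\mathbf b$. Suppose that, with $\mathsf Q$-probability at least $1-\epsilon$, their conditional laws for $o_j$ given the past are within Hellinger distance $\delta$ for every $j$. Then $\mathrm{TV}(\mathsf Q,\mathsf Q')\le\epsilon+2\sqrt n\,\delta$.

### 4.2 Reduction to the Landmark Problem

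By rotating $\mathbb R^m$, we may assume that $U$ consists of the first $r$ coordinate vectors. Put $\tau=1/\sigma\ge1$ and $y_i=\tau Y_i$. The first $r$ rows of $y_i$ are $a_i=\tau x_i+z_i$, and the remaining rows form $b_i$. The $z_i$ and $b_i$ are independent and standard Gaussian.

With independent Haar elements $\alpha_j$, let
$$\mathcal O=\big(y_j,\ \alpha_j\cdot(y_j^\top y_1)\big)_{j\ge2}.$$
Then $(\mathcal I,Y_2,\dots,Y_n)$ is a function of $(\mathcal O,y_1^\top y_1)$.

**Step 1: Removing the self-correlation.** Let $\Pi$ be the orthogonal projection onto the span of the columns of $U,y_2,\dots,y_n$. Almost surely its rank is $N=r+(n-1)v\le m/2$. Write
$$y_1^\top y_1=NI+H+S,\qquad H=y_1^\top\Pi y_1-NI,\qquad S=y_1^\top(I-\Pi)y_1 .$$
The matrix $S$ is Wishart with $m-N$ degrees of freedom and is independent of $(\mathcal O,H)$. Also $\mathbb E|H|\le C(\tau^2+\sqrt n)$.

The density of $S$ is continuously differentiable on the space of symmetric matrices. Its logarithmic gradient is $\frac12\big((m-N-v-1)S^{-1}-I\big)$. By the mean and variance formulas for the inverse Wishart law, this has expected norm at most $C/\sqrt m$. A shift by $H$ therefore changes the law of $S$ by at most $C|H|/\sqrt m$ in total variation.

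Since $\tau^2/\sqrt m=\theta^{-1/2}$, under either hypothesis the pair $(\mathcal O,y_1^\top y_1)$ is within
$$C\big(\theta^{-1/2}+\sqrt{n/m}\big)$$
of $(\mathcal O,NI+S)$. The law of $S$ does not depend on $x_1$, so it remains to compare the two laws of $\mathcal O$.

**Step 2: Writing $\mathcal O$ as a mixture.** Put $s=\tau^2/\sqrt{m'}$ and $\kappa=s/\tau$. Then
$$\kappa\le s\le2\theta^{-1/2},\qquad\kappa^2=s/\sqrt{m'}\le m^{-1/2}.$$
With $A_j=a_j^\top/\tau$ we have
$$y_j^\top y_1/\sqrt{m'}=A_j(sx_1+\kappa z_1)+b_j^\top b_1/\sqrt{m'} .$$
Condition on $a_2,\dots,a_n$. Their law does not depend on $x_1$, and $\|A_j\|\le L$ for all $j$ with overwhelming probability. Up to scaling, the rest of $\mathcal O$ has law $\mathbb E_z\mathsf Q_{sx_1+\kappa z}$, with $n-1$ landmarks and $z$ standard Gaussian.

**Step 3: Coupling the two mixtures.** Adding the same $\kappa z$ to $sx$ and $sx'$ could separate their low-degree invariants by too much. We instead rotate $z$, using the following consequence of the Powers–Størmer inequality (Appendix B).

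**Lemma 4.4.** For real matrices $J,J'$ of equal size, there is an orthogonal matrix $O$ with $|J-J'O|^2\le\|JJ^\top-J'J'^\top\|_*$.

Let $J$ and $J'$ be the Jacobians of $\phi_{<k}$ at $sx$ and $sx'$, viewing $\mathbb R^{r\times v}$ as $\mathbb R^{rv}$. Because $G$ acts orthogonally, the inner product of the gradients of two invariant polynomials is an invariant polynomial. Its homogeneous parts of degree less than $k$ agree at $x$ and $x'$. Hence
$$\|JJ^\top-J'J'^\top\|_*\le Cs^k,$$
and Lemma 4.4 gives $O\in\mathrm O(rv)$ with $|J-J'O|\le Cs^{k/2}$.

Set $w=sx+\kappa z$ and $w'=sx'+\kappa Oz$, noting that $Oz$ is also standard Gaussian. With overwhelming probability $|z|\le L$, and then $|w|,|w'|\le\rho/2$ by (4.1). Since $\phi_{<k}(sx)=\phi_{<k}(sx')$, Taylor's theorem gives
$$\Delta(w,w')\le C\big(\kappa s^{k/2}|z|+\kappa^2|z|^2+s^k(1+|z|)^k\big).$$
The expectation of the right side is at most $C(s^k+\kappa^2)$.

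By convexity of total variation and Proposition 4.1, the two laws of $\mathcal O$ differ by at most
$$CL^{3k}\sqrt n\,\big(\theta^{-k/2}+m^{-1/2}\big).$$
Together with Step 1, this proves (3.1). ∎

## 5. Proof of Theorem 3.5

We factor the kernel into a signal part and a noise part, bound the noise in operator norm, and identify the leading eigenvectors. In this section, constants may depend on $G$, $\mu$ and $\ell$.

Put $s=2/\varepsilon=\theta^{-1/2}L^{-2}$, and define $t\in(0,1)$ by
$$\frac{t}{1-t^2}=\sigma^2s=m^{-1/2}L^{-2}.$$
The hypotheses give
$$s\to0,\qquad t\le\sigma^2s\le n^{-1/2}=o(s^\ell). \tag{5.1}$$
Choose coordinates as in Section 4.2. The first $r$ rows of $Y_i$ are then $\tilde x_i=x_i+\sigma z_i$, and the others are $\sigma b_i$. Let $D'=(m-r)v$.

**Step 1.** Mehler's formula [21] states that
$$M_t(b,b'):=(1-t^2)^{-D'/2}\exp\left(\frac{2t\langle b,b'\rangle-t^2(|b|^2+|b'|^2)}{2(1-t^2)}\right)=\sum_\beta t^{|\beta|}h_\beta(b)h_\beta(b'),$$
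where $h_\beta$ are the orthonormal Hermite polynomials and $|\beta|$ is the degree. Put
$$\omega_i=\exp\left(-\frac{t(|b_i|^2-D')}{2(1+t)}\right).$$
Expanding the square in $K_{\rm int}$ shows that $W_{ij}=c\,\omega_i\omega_j(F_{ij}+R_{ij})$ for $i\ne j$, where $c>0$ is deterministic and
$$F_{ij}=\int_Ge^{-s|\tilde x_i-\alpha\cdot\tilde x_j|^2/2}d\eta(\alpha),\qquad R_{ij}=\int_Ge^{-s|\tilde x_i-\alpha\cdot\tilde x_j|^2/2}\big(M_t(b_i,\alpha\cdot b_j)-1\big)d\eta(\alpha).$$
We define $F_{ii}$ by the same formula and set $R_{ii}=0$.

**Step 2.** Under the Gaussian law of $(b,b')$, the terms of Mehler's series with $|\beta|=j$ form a polynomial of degree $2j$ with root mean square at most $(t\sqrt{D'})^j$. By Gaussian hypercontractivity [21], its moment norm of order $L$ is at most $(Lt\sqrt{D'})^j\le(\sqrt v/L)^j$. Summing over $j\ge1$ and using Minkowski's inequality gives $(\mathbb E|R_{12}|^L)^{1/L}\le C/L$. Since $n\le m=e^L$,
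$$\mathbb E\max_{i\ne j}R_{ij}^2\le n^{4/L}C/L^2\le C'/L^2. \tag{5.2}$$

The law of $(\tilde x_i,b_i)$ is a $G$-invariant product measure. On it, the integral operator of $R$ is a tensor product composed with the projection onto invariant functions. The first factor has a kernel bounded by $1$. The second has kernel $M_t-1$ and norm $t$. So the integral operator has norm at most $t$.

We now use a version of the decoupling bound for Gram matrices in [20], proved in Appendix B.

**Lemma 5.1.** Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $R$ be a symmetric kernel whose integral operator has norm at most $\lambda$. Put $B^2=\mathbb E\max_{i\ne j}R(\xi_i,\xi_j)^2$. Then the matrix $(R(\xi_i,\xi_j)\mathbf 1_{i\ne j})$ has expected operator norm at most $C(n\lambda+B\sqrt{n\log n})$.

Let $E=(R-\operatorname{diag}F)/n$. By the lemma, (5.1) and (5.2),
$$\|E\|=O_P(n^{-1/2})=o_P(s^\ell). \tag{5.3}$$

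**Step 3.** We have $F_{ij}=\langle\Phi(\tilde x_i),\Phi(\tilde x_j)\rangle$, where
$$\Phi(x)=e^{-s|x|^2/2}\Big(s^{j/2}\phi_j(x)/\sqrt{j!}\Big)_{j\ge0}.$$
This map is the $G$-average of the feature map of the kernel $e^{-s|x-x'|^2/2}$, so it is $\sqrt s$-Lipschitz.

Let $\tilde\Psi$ have rows $\Phi(\tilde x_i)/\sqrt n$. Let $\Psi$ have rows $\Phi(x_i)/\sqrt n$, with the components of degree above $\ell$ set to zero. By (5.1),
$$\|\tilde\Psi-\Psi\|\le Cs^{(\ell+1)/2}+O_P(\sigma\sqrt s)=o_P(s^{\ell/2}). \tag{5.4}$$

The range of $\Psi$ is $\Lambda\mathcal V_\ell$, where $\Lambda=\operatorname{diag}(e^{-s|x_i|^2/2})$. If $\Psi_0$ has rows $\phi_{\le\ell}(x_i)/\sqrt n$, then
$$\Psi\Psi^\top\succeq(s^\ell/\ell!)\,\Lambda\Psi_0\Psi_0^\top\Lambda .$$
By the law of large numbers, $\Psi_0^\top\Psi_0$ converges to a fixed matrix of rank $d_\ell$. So with probability tending to one, $\Psi$ has rank $d_\ell$ and its smallest nonzero singular value is at least $c's^{\ell/2}$, for a constant $c'>0$.

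**Step 4.** With probability tending to one, $\max_i\big||b_i|^2-D'\big|\le L\sqrt m$ and $\max_i|\tilde x_i|\le C\sqrt L$. Hence $\omega_i$ and $F_{ij}$ are uniformly $1+O(1/L)$. By (5.2), the rescaled degrees $w_i=(W\mathbf 1)_i/(cn)$ tend to $1$ uniformly, in probability.

With $\Omega=\operatorname{diag}(\omega_i/\sqrt{w_i})$, the symmetrically normalized weight matrix is
$$\Omega\tilde\Psi\tilde\Psi^\top\Omega+\Omega E\Omega .$$
By (5.4), Weyl's inequality and Wedin's theorem [22], the first summand has a gap of order at least $s^\ell$ after its $d_\ell$th eigenvalue. Its leading $d_\ell$-dimensional eigenspace makes an angle $o_P(1)$ with $\Omega\Lambda\mathcal V_\ell$. By (5.3) and the Davis–Kahan theorem [22], the same holds for the sum.

The vectors $u_0,\dots,u_{d_\ell-1}$ span the image of this eigenspace under $\operatorname{diag}(w_i^{-1/2})$. This matrix, $\Omega$ and $\Lambda$ all tend to $I$ in operator norm, which completes the proof. ∎

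## 6. Conclusion

We have determined, up to logarithmic factors, how many noisy high-dimensional samples are needed to recover a quotient from pairwise invariant affinities. Invariants of degree $k$ become visible at $n\approx\theta^k$. No algorithm using these affinities sees them sooner, and spectral embedding with the integral kernel attains this threshold. Since about $\theta$ samples suffice with alignments, the results favor denoising the data jointly before applying an invariant kernel.

Several questions remain. First, we have not shown that the minimum kernel attains the threshold. Second, our model has Gaussian white noise and fixed $v$ and $r$, whereas high-resolution images call for a growing angular bandlimit. Third, for $m\ll n\ll\theta^{k_*}$ we do not know whether a polynomial-time algorithm can recover the quotient from the invariant record.

## Appendix A. Proof of Lemma 4.2

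We sample $\nu_{j,w}$ with a Langevin equation, using the same driving noise for every $w$. We then show that for complex $w$ the solution stays in a region where the drift is holomorphic.

### Step 1: Bounds on the Drift

Let $f_l(h)=\nabla_h\log p(o_l;h)$ for $l<j$, and let $f_l=0$ for $l\ge j$. With overwhelming probability, $\mathcal E$ holds and $|o_l|\le L$ for all $l$. When $|o_l|\le L$ we have two estimates.

* For real $h$, the Hessian of $\log p(o_l;h)$ equals $-(1-\gamma)^{-1}I$ plus $(1-\gamma)^{-2}$ times the covariance of a vector of norm at most $L$. So $f_l$ is $CL^2$-Lipschitz on $\mathbb R^{v\times v}$.
* Let $\rho_0=1/(20L)$. For complex $|h|\le2\rho_0$, formula (4.2) gives $|p(o_l;h)-1|\le1/2$. So $f_l$ is holomorphic on $\{|h|<2\rho_0\}$. By Cauchy's estimates, it is bounded by $CL$ and is $CL^2$-Lipschitz on $\{|h|\le\rho_0\}$.

If $|o_l|\le L$, let $\hat f_l$ be $f_l$ composed with the nearest-point projection onto the complex ball $\{|h|\le\rho_0\}$. Otherwise let $\hat f_l=0$. In both cases, $\hat f_l$ is bounded by $CL$ and is $CL^2$-Lipschitz on $\mathbb C^{v\times v}$.

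Let $T=L^2$. Let $\xi^0$ be a stationary Ornstein–Uhlenbeck process in $\mathbb R^{nv\times v}$, independent of the data, with $d\xi^0=-\xi^0dt+\sqrt2\,dB$. On $\mathcal E$, put $\xi=\Gamma^{1/2}\xi^0$. For $w\in\mathbb B$ and $0\le t\le T$, solve
$$\zeta(t)=\xi(t)+\Gamma V(t),\qquad V_l(t)=\int_0^te^{-(t-t')}\hat f_l\big(A_lw+\zeta_l(t')\big)\,dt'. \tag{A.1}$$
The drift is globally Lipschitz, so the solution exists and is unique. It satisfies $|V_l|\le CL$. For large $m$ we also have
$$CL^2\|\Gamma\|\le2CL^{-3}\le1/2. \tag{A.2}$$

### Step 2: The Leave-One-Out Estimate

We claim that the event
$$\mathcal G=\big\{|\zeta_i(t)|\le\rho_0/2\ \text{ for all } i\le n,\ t\le T,\ w\in\mathbb B\big\}$$
has overwhelming probability, jointly over the data and $\xi^0$.

Fix $i$, $t$ and $w$. Let $V^{(i)}$ solve (A.1) with $\hat f_i$ replaced by zero. Taking suprema over time,
$$\sup|V-V^{(i)}|\le CL+CL^2\|\Gamma\|\sup|V-V^{(i)}|.$$
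By (A.2), the left side is at most $2CL$. Hence $|\Gamma(V-V^{(i)})|\le C'L^{-4}$.

Since $V_i^{(i)}=0$ and the off-diagonal blocks of $\Gamma$ are $b_i^\top b_l/m'$,
$$(\Gamma V^{(i)}(t))_i=\frac{b_i^\top\Xi}{m'},\qquad\Xi=\sum_{l\ne i}b_lV^{(i)}_l(t),\qquad|\Xi|\le\sqrt{2m'}\cdot CL\sqrt n .$$

The matrix $\Xi$ is a function of $(b_l,o_l,\xi_l)_{l\ne i}$. Given the data, $(\xi_l)_{l\ne i}$ is an Ornstein–Uhlenbeck process whose covariance is the submatrix of $\Gamma$ with block row and column $i$ removed. This submatrix does not involve $b_i$. Moreover, $b_i$ is independent of $(b_l,o_l)_{l\ne i}$.

To bound the probability that $\mathcal E$ holds and $b_i^\top\Xi$ is large, we may therefore generate $(\xi_l)_{l\ne i}$ from that submatrix alone. We may also enlarge $\mathcal E$ to the event that the corresponding submatrix of $\Sigma$ is within $\gamma$ of $I$. After these changes, $\Xi$ obeys the same bound and is independent of $b_i$. Applying the Gaussian tail bound to real and imaginary parts shows that, with overwhelming probability,
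$$|b_i^\top\Xi|/m'\le L|\Xi|/m'\le CL^2\sqrt{n/m}\le CL^{-4}.$$

Thus $|(\Gamma V(t))_i|\le CL^{-4}$ with overwhelming probability for each fixed $(i,t,w)$. By (A.1) and (A.2), $V$ is Lipschitz in $(t,w)$ with constant $CL^3\sqrt n\le m$. The set $[0,T]\times\mathbb B$ has fixed dimension, so it has an $m^{-2}$-net of size polynomial in $m$. A union bound makes the estimate uniform in $(i,t,w)$.

Finally, each entry of $\xi$ is a stationary Ornstein–Uhlenbeck process of variance at most $2\gamma$. By Gaussian concentration on unit time intervals, all entries are at most $L\sqrt\gamma=L^{-3/2}$ in absolute value on $[0,T]$, with overwhelming probability. Hence $|\zeta_i(t)|\le CL^{-3/2}\le\rho_0/2$, which proves the claim.

### Step 3: Holomorphic Dependence on the Parameter

By Markov's inequality, with overwhelming probability the data satisfy $\mathcal E$, the bounds $|o_l|\le L$ for $l<j$, and $\mathbb P(\mathcal G^c\mid\text{data})\le m^{-3}$. Fix such data.

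On $\mathcal G$ we have $|A_lw+\zeta_l(t)|\le L^{-2}+\rho_0/2<\rho_0$ for all $l,t,w$. The truncation is therefore inactive in a neighborhood of every trajectory. There, $V$ solves an ordinary differential equation whose right side is continuous in $t$ and holomorphic in $(V,w)$. It follows that $V(T)$ is holomorphic in $w$.

Define
$$\chi(w)=\mathbf 1_{\mathcal G}\,\big(A_jw+\zeta_j(T)\big).$$
This map is holomorphic, real at real points, and bounded by $1$.

### Step 4: Comparison with the Posterior

Fix a real $w\in\mathbb B$, and let
$$\mathcal F(X)=\Gamma^{1/2}\big(f_l(A_lw+(\Gamma^{1/2}X)_l)\big)_{l\le n}.$$
By Step 1 and (A.2), $\mathcal F$ is $\frac12$-Lipschitz and $|\mathcal F(0)|\le CL\sqrt n$. The Langevin equation
$$dX=(-X+\mathcal F(X))\,dt+\sqrt2\,dB$$
has stationary density proportional to
$$e^{-|X|^2/2}\prod_{l<j}p\big(o_l;A_lw+(\Gamma^{1/2}X)_l\big).$$

Let $X$ be a stationary solution, so that $\Gamma^{1/2}X(T)\sim\nu_{j,w}$. Integration by parts gives $\mathbb E\langle X,X-\mathcal F(X)\rangle=nv^2$. Hence $\mathbb E|X(0)|\le CL\sqrt n$.

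Let $X'$ be the solution with the same Brownian motion and $X'(0)=\xi^0(0)$. Then $\Gamma^{1/2}X'$ solves (A.1) with $f_l$ in place of $\hat f_l$. By uniqueness, it equals $\zeta$ on $\mathcal G$. Since $\mathcal F$ is $\frac12$-Lipschitz,
$$\mathbb E|X(T)-X'(T)|\le e^{-T/2}\,\mathbb E|X(0)-X'(0)|\le CL\sqrt n\,e^{-L^2/2}\le m^{-3}.$$
Adding the probability of $\mathcal G^c$ bounds the expectation in the lemma by $2m^{-3}\le m^{-2}$. ∎

## Appendix B. Proofs of Lemmas 4.3, 4.4 and 5.1

**Lemma 4.3.** We may assume $\delta\le1$. Call step $j$ *bad* if the two conditional laws are more than $\delta$ apart. This is determined by the past. Let $\tilde{\mathsf Q}$ use the conditional law of $\mathsf Q$ at bad steps, and that of $\mathsf Q'$ at the others.

Integrating out $o_n,\dots,o_1$ in turn shows that the Hellinger affinity of $\mathsf Q$ and $\tilde{\mathsf Q}$ is at least $(1-\delta^2/2)^n$. So
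$$\mathrm{TV}(\mathsf Q,\tilde{\mathsf Q})\le d_H(\mathsf Q,\tilde{\mathsf Q})\le\sqrt n\,\delta .$$
The laws $\tilde{\mathsf Q}$ and $\mathsf Q'$ agree on the event that no step is bad. Hence
$$\mathrm{TV}(\tilde{\mathsf Q},\mathsf Q')\le\tilde{\mathsf Q}(\text{some step is bad})\le\epsilon+\sqrt n\,\delta .$$
The triangle inequality completes the proof. ∎

**Lemma 4.4.** Put $A=JJ^\top$ and $A'=J'J'^\top$. The minimum of $|J-J'O|^2$ over orthogonal $O$ is $\operatorname{tr}A+\operatorname{tr}A'-2\|J^\top J'\|_*$. By polar decomposition,
$$\|J^\top J'\|_*=\|A^{1/2}A'^{1/2}\|_*\ge\operatorname{tr}(A^{1/2}A'^{1/2}).$$
So the minimum is at most $|A^{1/2}-A'^{1/2}|^2$. The Powers–Størmer inequality [18] bounds this by $\|A-A'\|_*$. ∎

**Lemma 5.1.** Rudelson's lemma [19], applied in the span of at most $n$ vectors $g_i$ of a Hilbert space, states that for independent random signs $\epsilon_i$,
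$$\mathbb E\Big\|\sum\epsilon_i\,g_i\otimes g_i\Big\|\le C\sqrt{\log n}\,\max_i|g_i|\,\Big\|\sum g_i\otimes g_i\Big\|^{1/2}.$$
For i.i.d. $g_i$, symmetrization and the Cauchy–Schwarz inequality then give
$$\mathbb E\Big\|\sum g_i\otimes g_i\Big\|\le2n\|\mathbb E\,g_1\otimes g_1\|+C\log n\ \mathbb E\max_i|g_i|^2. \tag{B.1}$$

For $S\subseteq\{1,\dots,n\}$, let $R_S$ keep only the entries indexed by $S\times S^c$. The matrix in the lemma is four times the average of $R_S$ over all $S$. Fix a nonempty proper subset $S$, and let $g_j=R(\cdot,\xi_j)$, viewed in $L^2$ of the sampling law.

Given $(\xi_j)_{j\notin S}$, the rows of $R_S$ indexed by $S$ are i.i.d. Their second moment matrix is the Gram matrix of $(g_j)_{j\notin S}$. By (B.1),
$$\mathbb E\|R_S\|^2\le2n\,\mathbb E\Big\|\sum_{j\notin S}g_j\otimes g_j\Big\|+CnB^2\log n .$$
The operator $\mathbb E\,g_j\otimes g_j$ is the square of the integral operator, and $\mathbb E\max_{j\notin S}|g_j|^2\le B^2$ by Jensen's inequality. A second application of (B.1) gives $\mathbb E\|R_S\|^2\le4n^2\lambda^2+CnB^2\log n$. ∎

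## Appendix C. Proofs of Propositions 3.6, 3.10 and 3.11

**Proposition 3.6.** Let $\mathbf x=[x_1\cdots x_n]$, $\mathbf Z=[Z_1\cdots Z_n]$ and $E=\mathbf Y^\top\mathbf Y-\sigma^2mI-\mathbf x^\top\mathbf x$. Since $\|\mathbf x\|\le\sqrt n$, standard Gaussian matrix bounds [20] give
$$\mathbb E\|E\|\le2\sigma\sqrt n\,\mathbb E\|U^\top\mathbf Z\|+\sigma^2\,\mathbb E\|\mathbf Z^\top\mathbf Z-mI\|\le Cn\big(\sigma+\sqrt{\theta/n}\big).$$
By Weyl's inequality, every discarded eigenvalue has modulus at most $\|E\|$. So $\hat{\mathbf x}^\top\hat{\mathbf x}-\mathbf x^\top\mathbf x$ has operator norm at most $2\|E\|$ and rank at most $2r$. Now apply Lemma 4.4 with $J=\hat{\mathbf x}^\top$ and $J'=\mathbf x^\top$. ∎

**Proposition 3.10.** Equality of the records means that $\mathbf Y'^\top\mathbf Y'=\mathcal T(\mathbf Y^\top\mathbf Y)$ for a linear automorphism $\mathcal T$ of the symmetric $nv\times nv$ matrices of the following form. It fixes the diagonal blocks and acts on block $(i,j)$ by $C\mapsto\alpha_{ij}C\beta_{ij}^\top$, with $\alpha_{ij},\beta_{ij}\in G$. There are finitely many such maps.

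For each of them, either $\mathcal T(\mathbf Y^\top\mathbf Y)$ almost surely has rank greater than $m$, or its minors of order $m+1$ vanish identically in $\mathbf Y$. Only the second case need be considered. In that case, $\mathcal T$ maps the irreducible variety $\mathcal R_m$ of complex symmetric matrices of rank at most $m$ into itself, and hence onto itself. For $1\le i<nv$, the singular locus of $\mathcal R_i$ is $\mathcal R_{i-1}$. By induction, $\mathcal T$ preserves $\mathcal R_1$.

So for every vector $a=(a_1,\dots,a_n)\in(\mathbb C^v)^n$, the matrix $\mathcal T(aa^\top)$ has rank at most one and diagonal blocks $a_ia_i^\top$. Its blocks are therefore $\epsilon_i\epsilon_ja_ia_j^\top$ for some signs $\epsilon_i$. One sign pattern works on a Zariski dense set of $a$, and hence for all $a$. By linearity, $\mathcal T$ multiplies block $(i,j)$ by $\epsilon_i\epsilon_j$. It follows that $Y_i'=\epsilon_iOY_i$ for some $O\in\mathrm O(m)$.

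If all signs agree, absorb them into $O$. Otherwise some $\alpha,\beta\in G$ satisfy $\alpha C\beta^\top=-C$ for all $C$. This forces $\alpha=-\beta=\pm I$, so $-I\in G$ and the signs are group elements. ∎

**Proposition 3.11.** We use the notation $y_i=\tau Y_i$ of Section 4.2. Fix $i$ and condition on $y_i$. Let $Q=y_i(y_i^\top y_i)^{-1/2}$ and $A=\tau Q^\top U$. With overwhelming probability, $\|U^\top y_i\|\le\tau L$ and $y_i^\top y_i\succeq(m/4)I$. Then $\|A\|\le2L\theta^{-1/2}$.

For $j\ne i$, observing $(|y_j|,y_i^\top y_j)$ is equivalent to observing $c=Q^\top y_j$ and $q=|y_j|^2-|c|^2$. Given $x_j=x$, put $h=Ax$. Then $c\sim N(h,I)$, and $q$ is an independent noncentral $\chi^2$ variable with $N=(m-v)v$ degrees of freedom and noncentrality $\tau^2|x|^2-|h|^2$. As a function of $x$, the likelihood is proportional to
$$e^{-\tau^2|x|^2/2}\,e^{\langle h,c\rangle}\,\mathcal B\big(q(\tau^2|x|^2-\langle h,h\rangle)\big),\qquad\mathcal B(z)=\sum_{l\ge0}\frac{z^l}{4^l\,l!\,(N/2)_l},$$
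where $(\cdot)_l$ is the rising factorial. Termwise comparison gives $0\le\mathcal B^{(l)}(z)\le(2N)^{-l}\mathcal B(z)$ for $z\ge0$.

With overwhelming probability, $|c|\le L$ and $q\le4N$. The likelihood is then a positive function of $|x|$ times $f_{|x|}(Ax)$, where $f_{|x|}$ is entire and $|f_{|x|}-1|\le1/2$ on the complex ball of radius $1/(10L)$.

Since $\psi$ and $\mu$ are invariant, the hypothesis on $\psi$ makes it orthogonal, given $|x|$, to every polynomial of degree less than $k$. The Taylor terms of $f_{|x|}$ below degree $k$ therefore do not contribute to the posterior mean $e_j$ of $\psi(x_j)$. Cauchy's estimate for the remainder gives
$$|e_j|\le C(L\|A\|)^k\le C'L^{2k}\theta^{-k/2}.$$

Given $y_i$ and all these observations, the $i$th row of $P$ is fixed and the $\psi(x_j)$, $j\ne i$, are independent. The conditional second moment of $(P\boldsymbol\psi)_i$ is thus at most $\max_je_j^2+\sum_jP_{ij}^2$. Sum over $i$. Since $|(P\boldsymbol\psi)_i|\le1$, the exceptional events contribute at most $1$ in total. ∎

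## Appendix D. Table of Notation

| Notation | Meaning |
|---|---|
| $G\subseteq\mathrm O(v)$, $\eta$ | Symmetry group and its Haar probability measure |
| $\mu$, $\mathcal M$, $\mathcal N$ | Law of the noiseless points, its support, and the quotient $\mathcal M/G$ |
| $Y_i=Ux_i+\sigma Z_i$ | Observations in $\mathbb R^{m\times v}$ |
| $\theta=\sigma^4m$, $L=\log m$ | Pairwise noise level and logarithmic factor |
| $\phi_j$, $k_*$ | Moment features and separating degree |
| $\mathcal I$ | Invariant record of the data |
| $W$, $\mathcal L_{RW}$, $u_i$ | Weight matrix, random-walk Laplacian and its eigenvectors |
| $\mathcal V_\ell$, $d_\ell$ | Sampled invariants of degree at most $\ell$, and the dimension of these invariants on $\mathcal M$ |
| $\mathsf Q_w$, $\nu_{j,w}$ | Law of the landmark measurements and posterior of the correlated noise |
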